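# Efficient estimation in a log-linear model for non-stationary counts, and why it needs the trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate all parameters of the log-linear count model of Leucht and Neumann, in which each count is the integer part of a trending scale times an innovation of unknown distribution. For every positive growth exponent, however small, we construct an estimator that is $\sqrt n$-consistent, asymptotically normal and efficient. It performs as well as if the data had not been rounded and the innovation distribution were known up to scale. Without a trend the parameters remain identified, but no polynomial rate of convergence can be guaranteed, not even near geometric conditional distributions.

## 1. Motivation and introduction of the problem

We study the model for trending counts introduced by Leucht and Neumann (2023),

$$X_t=\lfloor \sigma_tY_t\rfloor,\qquad t\in\mathbb N_0, \tag{1.1a}$$

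$$\ln\sigma_t=a\ln\sigma_{t-1}+b\ln(X_{t-1}+1)+c\ln t,\qquad t\in\mathbb N. \tag{1.1b}$$

Here $\sigma_0>0$ is a constant and $Y_0,Y_1,\dots$ are independent copies of a positive random variable $Y$ with unknown distribution. The recursion is that of Fokianos and Tjøstheim (2011) with an increasing intercept. The Poisson family is replaced by a nearly scale invariant one; an exponential $Y$, for instance, gives geometric distributions. The counts grow like $t^\theta$, where $\theta=c/(1-a-b)$.

Leucht and Neumann proved absolute regularity of $(X_t)$ and a central limit theorem for a least squares fit of the trend. They left the consistent estimation of $a$, $b$ and $c$ as an open problem and named two obstacles. The scale $\sigma_t$ is hidden, and the regressors $\ln t$ and $\ln(X_{t-1}+1)$ are nearly collinear. Because of the latter they expected slow rates for least squares.

A third obstacle, the rounding, turns out to be the serious one. If it could be ignored, $\ln(X_t+1)$ would be an ARMA(1,1) process around a trend. For such processes adaptive estimation is well understood; see Kreiss (1987), Drost, Klaassen and Werker (1997) and Robinson (2005). This approximation is good enough for consistency. However, the rounding error $\ln(X_t+1)-\ln(\sigma_tY_t)$ is positive and typically of size $t^{-\theta}$. For $\theta\le1/2$ its sum is not $o(\sqrt n)$, and its conditional mean depends on the unknown law of $Y$.

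In effect, $\ln Y_t$ is interval censored by the grid $\{\ln k-\ln\sigma_t:k\in\mathbb N\}$. The semiparametric theory of regression under such censoring relies on a continuously distributed covariate; see Klein and Spady (1993) and Groeneboom and Hendrickx (2018). In (1.1), by contrast, $\sigma_t$ has a purely discrete distribution.

The closest results for discrete-valued time series concern other models. Drost, van den Akker and Werker (2009) obtained semiparametric efficiency for stationary INAR processes, and Rásonyi (2016) studied parametric estimation for rounded stable autoregressions. Debaly, Neumann and Truquet (2023) proved asymptotic normality for the single coefficient of trending INARCH(1) and GINAR(1) models, which have an observed covariate and no hidden state.

We solve the estimation problem for (1.1) with the optimal rate and the optimal constant. For every $\theta>0$, all three parameters can be estimated at rate $\sqrt n$, and neither the rounding nor the unknown shape of the law of $Y$ causes an asymptotic loss. We also show that the trend is what makes this possible. For $c=0$ there is no polynomial rate that holds throughout the model.

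Section 2 describes the estimator and states the main result. Section 3 treats the model without trend. The proofs are given in Sections 4 to 6, and Section 7 contains auxiliary results.

## 2. Efficient estimation in the presence of a trend

Let $\phi=a+b$. We use the parameter $\eta=(a,b,\theta)^\top$, which ranges over

$$\Theta=\{\eta:\ |a|<1,\ |\phi|<1,\ b\ne0,\ \theta>0\}.$$

This set contains the region considered by Leucht and Neumann (2023, Section 3) and also allows negative coefficients. We write

$$\mu=E\ln Y,\qquad \varepsilon_t=\ln Y_t-\mu,\qquad \lambda_t=\ln\sigma_t+\mu,\qquad L_t=\ln(X_t+1),$$

and impose the following condition.

**(A)** $E[Y^\delta+Y^{-\delta}]<\infty$ for some $\delta>0$, and $\varepsilon_t$ has an absolutely continuous density $f$ with $I=\int f'^2/f<\infty$.

The second part means that $\sqrt f$ belongs to the Sobolev space $H^1(\mathbb R)$. Condition (A) holds for exponential, half-normal, chi-square and half-Cauchy distributions. We put $\psi_f=-f'/f$ and $v=E\varepsilon_t^2$. We say that $(\eta_n,\mu_n,f_n)\to(\eta,\mu,f)$ if

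$$\eta_n\to\eta,\quad \mu_n\to\mu,\quad \sqrt{f_n}\to\sqrt f\ \text{ in }H^1,\quad \sup_n\int e^{\delta|u|}f_n(u)\,du<\infty\ \text{ for some }\delta>0. \tag{2.1}$$

Our approach starts from an identity. Let $\ell_t$ be a candidate for $\lambda_t$, let $u_{t,k}=\ln k-\ell_t$, and let $\psi$ be a function with $\psi(u_{t,1})=0$. Then

$$\psi(L_t-\ell_t)=\sum_{k\ge1}\big(\psi(u_{t,k+1})-\psi(u_{t,k})\big)\,\mathbb 1(X_t\ge k). \tag{2.2}$$

If $\ell_t=\lambda_t$, the conditional mean of (2.2) is determined by the survival function of $\varepsilon_t$ at the points $u_{t,k}$. We estimate this function on bins so narrow that the smoothing bias is negligible, and we subtract the resulting conditional mean. Every bin receives enough data because the trend moves the grid $(u_{t,k})_k$ slowly along the line.

Suppose that $X_0,\dots,X_n$ are observed. Let

$$M=\sqrt{\ln n},\qquad q=\lceil(\ln n)^2\rceil,\qquad n_0=\lfloor n/q\rfloor,\qquad h=n^{-2/3},$$

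and consider the blocks of time points $T_0=(n_0,2n_0]$, $T_1=(3n_0,n-n_0]$ and $T_2=(n-n_0,n]$.

**Step 1: pilot estimator.** Regress $L_t$ on $1$ and $\ln(t/n)$ over $t\in T_0$. Denote the coefficients by $\tilde m,\tilde\theta$ and the residuals by $\tilde\zeta_t$. Let $\tilde\phi$ be the empirical autocovariance of $(\tilde\zeta_t)$ at lag 2 divided by that at lag 1. Choose $\tilde a\in(-1,1)$ such that $-\tilde a/(1+\tilde a^2)$ equals the empirical lag-one autocorrelation of $\tilde\zeta_t-\tilde\phi\tilde\zeta_{t-1}$. Put $\tilde\eta=(\tilde a,\tilde\phi-\tilde a,\tilde\theta)^\top$. For $\eta'=(a',b',\theta')^\top$ define

$$\ell_t(\eta')=\tau_t+b'\sum_{j=1}^q a'^{\,j-1}(L_{t-j}-\tau_t),\qquad \tau_t=\tilde m+\theta'\ln(t/n).$$

**Step 2: score function and weights.** Let $\mathcal V_n$ be the class of $C^1$ functions $\psi$ that vanish outside $[-M,M]$ and for which $|\psi|$, $|\psi'|$ and the Lipschitz constant of $\psi'$ are at most $M$. Let $\tilde\varepsilon_t=L_t-\ell_t(\tilde\eta)$. Using the criterion of Cox (1985), take a measurable choice

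$$\hat\psi\in\arg\min_{\psi\in\mathcal V_n}\sum_{t\in T_0}(\psi^2-2\psi')(\tilde\varepsilon_t),\qquad\text{and put}\qquad \hat I=\frac1{n_0}\sum_{t\in T_0}\hat\psi^2(\tilde\varepsilon_t).$$

Furthermore, let

$$\chi_t=\mathbb 1\Big(\max_{1\le j\le q}|L_{t-j}-\tilde m|\le M\Big),\qquad z_t=\nabla\ell_t(\tilde\eta),\qquad \bar z=\frac{\sum_{t\in T_1}\chi_tz_t}{\sum_{t\in T_1}\chi_t},$$

$$w_t=\chi_t(z_t-\bar z),\qquad \hat\Gamma=\frac1n\sum_{t\in T_1}w_tw_t^\top.$$

**Step 3: rounding correction.** Fix $\eta'$, and write $u_{t,k}=\ln k-\ell_t(\eta')$ and $\Delta_{t,k}=\hat\psi(u_{t,k+1})-\hat\psi(u_{t,k})$. A *bin* is an interval $B=[jh,(j+1)h)$, $j\in\mathbb Z$, that meets $[-M-1,M]$. Let

$$\nu_t(B)=\sum_{k\ge1}k^{-1}\,\mathbb 1(u_{t,k}\in B),$$

and let $k_t(B)$ be the smallest $k$ contributing to this sum, or $1$ if there is none. Each bin collects visits during $T_2$ until its quota $hn_0/2$ is filled:

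$$\pi_t(B)=\min\Big\{\chi_t\nu_t(B),\ \frac{hn_0}2-\sum_{s\in T_2,\,s<t}\pi_s(B)\Big\},\qquad t\in T_2.$$

We estimate the survival function by

$$\hat H(u)=\frac2{hn_0}\sum_{t\in T_2}\pi_t(B)\,\mathbb 1\big(X_t\ge k_t(B)\big),\qquad u\in B.$$

The quota makes the denominator non-random and keeps the weights predictable. This device is borrowed from sequential estimation; see Borisov and Konev (1977) and Lai and Siegmund (1983). The corrected score is

$$S(\eta')=\sum_{t\in T_1}w_t\Big\{\hat\psi\big(L_t-\ell_t(\eta')\big)-\sum_{k\ge1}\Delta_{t,k}\hat H(u_{t,k})\Big\}.$$

Note that $\Delta_{t,k}=0$ unless $u_{t,k}$ lies in a bin.

**Step 4: Newton iteration.** Let $[\cdot]$ denote rounding to the lattice $n^{-1}\mathbb Z^3$, in the spirit of Le Cam's discretization. Starting from $\eta^{(0)}=\tilde\eta$, define

$$\eta^{(i+1)}=[\eta^{(i)}]+(n\hat I\hat\Gamma)^{-1}S([\eta^{(i)}]),\qquad \hat\eta_n=(\hat a_n,\hat b_n,\hat\theta_n)^\top=\eta^{(q)}.$$

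If any step is undefined, we set $\hat\eta_n=0$.

The limit distribution involves the matrix

$$\Gamma=\begin{pmatrix}v\Sigma&0\\0&(1-\phi)^2/(1-a)^2\end{pmatrix},\qquad \Sigma=\sum_{j\ge0}\begin{pmatrix}\phi^j-a^j\\ \phi^j\end{pmatrix}\begin{pmatrix}\phi^j-a^j\\ \phi^j\end{pmatrix}^{\!\top}.$$

Since $b\ne0$, the terms $j=0,1$ show that $\Gamma$ is positive definite.

**Theorem 2.1.** *Suppose that $\eta\in\Theta$, that (A) holds, and that $(\eta_n,\mu_n,f_n)\to(\eta,\mu,f)$. If $X_0,\dots,X_n$ follow (1.1) with parameters $(\eta_n,\mu_n,f_n)$, then*

$$\sqrt n\,(\hat\eta_n-\eta_n)\xrightarrow{d}\mathcal N\big(0,(I\Gamma)^{-1}\big)\qquad\text{and}\qquad \hat I\hat\Gamma\xrightarrow{P}I\Gamma.$$

By the delta method, $\hat c_n=\hat\theta_n(1-\hat a_n-\hat b_n)$ is also asymptotically normal at rate $\sqrt n$. Wald confidence sets for $(a,b,c)$ are thus valid, locally uniformly in the parameters and in the law of $Y$.

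The next result shows that the covariance cannot be improved, even by a statistician who knows $f$ and sees the data before rounding.

**Proposition 2.1.** *Suppose that $\eta\in\Theta$ and that (A) holds. For $g\in\mathbb R^3$ let $\eta_{n,g}=\eta+g/\sqrt n$. There are numbers $\mu_{n,g}\to\mu$ with the following property. Let $\check\eta_n$ be any estimator based on $\sigma_0Y_0,\dots,\sigma_nY_n$, and let $\Lambda\ge0$ be continuous with symmetric convex sublevel sets. Then*

$$\sup_{G\subset\mathbb R^3\text{ finite}}\ \liminf_{n\to\infty}\ \max_{g\in G}\,E_{\eta_{n,g},\mu_{n,g},f}\,\Lambda\big(\sqrt n(\check\eta_n-\eta_{n,g})\big)\ \ge\ \int\Lambda\,d\mathcal N\big(0,(I\Gamma)^{-1}\big).$$

*For bounded $\Lambda$, equality holds for $\check\eta_n=\hat\eta_n$.*

*Remark 1.* The estimator and the bootstrap interval of Leucht and Neumann (2023) target the projection $\bar\theta(n)=\sum_t\ln(t)EL_t/\sum_t(\ln t)^2$. Lemma 7.1(ii) gives

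$$\bar\theta(n)-\theta=\frac{\mu(1-a)/(1-\phi)+o(1)}{\ln n}.$$

Theorem 2.1 provides intervals for the growth exponent $\theta$ itself. The bound of Proposition 2.1 refers to an unknown $\mu$, which acts as the intercept of the model.

*Remark 2.* The tuning constants do not depend on $\eta$ or $f$. They were chosen to keep the proof short, and we make no claim about small samples. The proof uses martingale arguments and requires no mixing property.

## 3. The model without trend

Now let $c=0$ and $\sigma_0=1$. If $f$ is everywhere positive, the parameters are still identified. Indeed,

$$2^b=\sup\big\{k/k':\ P(X_1\ge k\mid X_0=1)>P(X_1\ge k'\mid X_0=0)\big\},$$

and $2^{ab}$ is obtained in the same way from the laws of $X_2$ given $(X_0,X_1)=(1,0)$ and $(0,0)$.

However, the censoring points that occur in a sample can now form a very thin set. A change of $b$ can then be undone exactly by a small and smooth change in the law of $Y$. This is related to the lack of identification in index models with finitely many covariate values; see Bierens and Hartog (1988). In our setting identification survives, but the rate of convergence is destroyed.

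**Theorem 3.1.** *Let $c=0$, $\sigma_0=1$ and $Y=sY^*$, where $s>0$ and $Y^*$ satisfies (A) and has finite moments of all positive orders. Let $\kappa>0$, an integer $r\ge2$ and $\bar b\in(0,1)$ be given. Suppose that either*

*(i) $a\in[0,1-\bar b)$ is arbitrary and $s$ is sufficiently small, or*

*(ii) $s$ is arbitrary and $a\ge0$ is sufficiently small.*

*Then, for Lebesgue-almost every $b\in(0,\bar b)$, there are smooth increasing bijections $\Phi_n$ of $\mathbb R$ with*

$$\max_{0\le i\le r}\|(\Phi_n-\mathrm{id})^{(i)}\|_\infty\to0$$

*such that the process $(X_t')$ with coefficients $a$ and $b_n=b+n^{-\kappa}$ and innovations $Y_t'=\exp(\Phi_n(\ln Y_t))$ satisfies*

$$P(X_t=X_t'\text{ for all }t\le n)\to1.$$

*The parameters of $(X_t')$ converge to those of $(X_t)$ in the sense of (2.1). With $P'$ denoting the law of $(X_t')$, every estimator $\check b_n$ based on the counts satisfies*

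$$\liminf_{n\to\infty}\Big\{P\big(|\check b_n-b|\ge n^{-\kappa}/2\big)+P'\big(|\check b_n-b_n|\ge n^{-\kappa}/2\big)\Big\}\ge1.$$

Theorems 2.1 and 3.1 use the same notion of local uniformity. With any $c>0$ the rate is $n^{-1/2}$. With $c=0$, for every $a\in[0,1)$ and every $\kappa>0$, there are exponential innovations near which even the rate $n^{-\kappa}$ is out of reach. Neither knowledge of $a$ nor a fixed number of further derivatives helps.

*Remark 3.* For $a=0$ and any exponential $Y$, the separation $n^{-\kappa}$ can be replaced by a negative power of $\ln n$; see the end of Section 6. We do not determine the exact rate for $c=0$. It may be faster for pairs $(a,Y)$ not covered by (i) or (ii).

## 4. Proof of Theorem 2.1

We suppress the index $n$ of the true parameters and assume that $n$ is large. The positive constants $C$ and $\kappa$ may change from line to line. They do not depend on $n$, $t$, $\eta'$ or the bin. We extend $(\varepsilon_t)$ to an i.i.d. sequence indexed by $\mathbb Z$ and put

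$$\mathcal F_t=\sigma(\varepsilon_s:s\le t),\qquad m_t=\theta\ln t+\mu\frac{1-a}{1-\phi},\qquad \xi_t=\lambda_t-m_t,\qquad U_t(x)=\sum_{j\ge1}x^{j-1}\varepsilon_{t-j}.$$

The variable $\xi_t$ is $\mathcal F_{t-1}$-measurable. By the Cauchy–Schwarz inequality,

$$\|f\|_\infty\le\int|f'|\le\sqrt I,\qquad |f(u)-f(u')|\le C|u-u'|^{1/2}. \tag{4.1}$$

By Lemmas 7.1 and 7.2 there is $\kappa_0\in(0,1/2)$ such that the events

$$\mathcal A_n=\{|\tilde\eta-\eta|+|\tilde m-m_n|\le n^{-\kappa_0}\},\qquad \mathcal E_n=\Big\{\max_{1\le t\le n}(|\xi_t|+|\varepsilon_t|)\le q\Big\}$$

have probabilities tending to one. We work on $\mathcal A_n\in\mathcal F_{2n_0}$. Let

$$\mathcal G_n=\{\eta'\in n^{-1}\mathbb Z^3:\ |\eta'-\eta|\le2n^{-\kappa_0}\}.$$

For $n_0\le t\le n$ we have $|m_t-m_n|=O(\ln q)=o(M)$. Hence Lemma 7.1(i) yields

$$\max_{3n_0<t\le n}P(\mathcal A_n,\ \chi_t=0)\le Cqe^{-\kappa M}\to0. \tag{4.2}$$

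If $3n_0<t\le n$ and $\chi_t=1$, then the first and second derivatives of $\ell_t$ near $\eta$ are $O(M)$, and $\ell_t(\eta')=\theta\ln n+O(M)$. In particular $\hat\psi(u_{t,1})=0$, and

$$k=n^{\theta+o(1)}\quad\text{whenever $u_{t,k}$ lies in a bin.} \tag{4.3}$$

We repeatedly use the inequality of Freedman (1975). If a martingale $N$ starts at zero, has increments bounded by $K$ and has predictable variation bounded by $V$, then

$$P(|N_n|\ge x)\le2\exp\big(-x^2/(2V+2Kx)\big). \tag{4.4}$$

In particular, polynomially many martingales of length at most $n$ with increments $O(n^{-\kappa})$ are simultaneously $O(n^{1/2-\kappa}\ln n)$, with probability tending to one.

The proof rests on three lemmas. Fix a sufficiently small $\alpha>0$. A *segment* is a set $T$ of consecutive integers in $(3n_0,n]$ with $n^{1-\alpha}\le|T|\le3n^{1-\alpha}$. Both $T_1$ and $T_2$ can be partitioned into segments. The first lemma states that the law of $W_t=(X_{t-q},\dots,X_{t-1})$ hardly changes within a segment. It is essential that the error bound $D$ does not depend on $t$.

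**Lemma 4.1.** *For every segment $T$ there are functions $Q,D:\mathbb N_0^q\to[0,\infty)$ with $\sum_xQ(x)\le2$ and $\sum_xD(x)\le n^{-\kappa}$ such that, for all $t\in T$ and all $x$,*

$$\big|P(W_t=x,\ |\xi_{t-q}|\le q\mid\mathcal F_{t-2q-1})-Q(x)\big|\le D(x)\qquad\text{on }\{|\xi_{t-2q}|\le q\}.$$

*Proof.* Let $\epsilon=n^{-\alpha/2}$. Partition $[-q,q]$ into $O(q/\epsilon)$ intervals $A_i$ of length at most $\epsilon$. For $x=(x_0,\dots,x_{q-1})$,

$$P(W_t=x\mid\mathcal F_{t-q-1})=\prod_{j=0}^{q-1}\int_{\ln x_j}^{\ln(x_j+1)}f(u-l_j)\,du, \tag{4.5}$$

where $l_j$ is the value of $\lambda_{t-q+j}$ computed from $\lambda_{t-q}$ and the counts $x_0,\dots,x_{j-1}$.

Let $l_j^{(i)}$ be the corresponding value when $t$ is replaced by $\min T$ and $\xi_{t-q}$ by the midpoint of $A_i$. For given counts the recursion is a contraction with factor $|a|$, and $|T|/n_0=o(\epsilon)$. Therefore $\max_j|l_j-l_j^{(i)}|\le C\epsilon$ whenever $t\in T$ and $\xi_{t-q}\in A_i$.

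Let $f^+(u)$ and $f^-(u)$ be the maximum and the minimum of $f$ over $[u-C\epsilon,u+C\epsilon]$. By (4.1), $\int(f^+-f^-)\le2C\epsilon\sqrt I$. On $\{\xi_{t-q}\in A_i\}$, the probability (4.5) lies between

$$p_i^\pm(x)=\prod_{j=0}^{q-1}\int_{\ln x_j}^{\ln(x_j+1)}f^\pm(u-l_j^{(i)})\,du.$$

Summing successively over $x_{q-1},\dots,x_0$ gives

$$\sum_xp_i^\pm(x)=\Big(\int f^\pm\Big)^q=1+O(q\epsilon).$$

Since $\alpha$ is small, Lemma 7.1(iii) shows that $|P(\xi_{t-q}\in A_i\mid\mathcal F_{t-2q-1})-\Pi(A_i)|\le\epsilon^2$ on $\{|\xi_{t-2q}|\le q\}$. The asserted inequality thus holds with

$$Q=\sum_i\Pi(A_i)p_i^+,\qquad D=\sum_i\big\{\Pi(A_i)(p_i^+-p_i^-)+\epsilon^2p_i^+\big\}.$$

These functions satisfy $\sum_xQ(x)\le1+O(q\epsilon)$ and $\sum_xD(x)=O(q\epsilon)$. ∎

The second lemma shows that the censoring points are equidistributed over the bins. This holds even when the bins are far narrower than the spacing of each single grid.

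**Lemma 4.2.** *Let $g_t$ be $\chi_t$ or a fixed component of $\chi_tz_t$. With probability tending to one,*

$$\Big|\sum_{t\in T_i}g_t\big(\nu_t(B)-h\big)\Big|\le hn^{1-\kappa}$$

*holds for $i=1,2$, all $\eta'\in\mathcal G_n$ and all bins $B$.*

*Proof.* Fix $\eta'$ and $B$, and condition on $\mathcal F_{2n_0}$. Then $g_t(\nu_t(B)-h)=G_t(W_t)$ with non-random functions $G_t$. We first show that, for every segment $T=\{t_0,\dots,t_1\}$ and every $x$,

$$\sum_{t\in T}|G_t(x)|\le CMh|T|,\qquad \Big|\sum_{t\in T}G_t(x)\Big|\le n^{-\kappa}h|T|. \tag{4.6}$$

Freeze $W_t=x$ for all $t\in T$. The value of $\chi_t$ depends only on $x$, and we may assume that it is $1$. Then $\ell_t(\eta')=\Xi+\beta\ln t$, where $\Xi$ does not depend on $t$ and

$$\beta=\theta'\Big(1-b'\sum_{j=1}^qa'^{\,j-1}\Big)=\frac c{1-a}+o(1)$$

is bounded away from zero.

The real numbers $t$ with $u_{t,k}\in B$ form an interval $J_k$ whose endpoints have ratio $e^{h/\beta}$. If $J_k$ meets $[t_0,t_1]$, the number of integers in $J_k$ is

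$$(ht_0/\beta)\big(1+O(|T|/t_0)\big)+O(1).$$

The interval $J_k$ meets $[t_0,t_1]$ when $\ln k$ lies in a certain interval of length $\beta\ln(t_1/t_0)+h$. It is contained in $[t_0,t_1]$ when $\ln k$ lies in a subinterval of length $\beta\ln(t_1/t_0)-h$. By (4.3), the sum of $1/k$ over either range equals the respective length up to an error $n^{-\theta+o(1)}$. For $\alpha\le\min(1,\theta)/3$ we conclude that

$$\sum_{t\in T}\nu_t(B)=\sum_kk^{-1}|J_k\cap T|=h|T|\big(1+O(n^{-\alpha+o(1)})\big).$$

With $x$ frozen, $|g_t|\le CM$ and $|g_t-g_{t_0}|\le C|T|/t_0$. This proves (4.6).

Now let $G_t^*=G_t(W_t)\mathbb 1(|\xi_{t-q}|\le q,\ |\xi_{t-2q}|\le q)$, which equals $G_t(W_t)$ on $\mathcal E_n$. By Lemma 4.1 and (4.6), on $\mathcal E_n$,

$$\Big|\sum_{t\in T}E(G_t^*\mid\mathcal F_{t-2q-1})\Big|\le\sum_xQ(x)\Big|\sum_{t\in T}G_t(x)\Big|+\sum_xD(x)\sum_{t\in T}|G_t(x)|\le n^{-\kappa}h|T|.$$

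Since $|G_t^*|\le CM$, we also have, without restriction to $\mathcal E_n$,

$$\sum_{t\in T}E\big((G_t^*)^2\mid\mathcal F_{t-2q-1}\big)\le CM^2h|T|.$$

We sum both bounds over the segments of $T_i$. The variable $G_t^*$ is $\mathcal F_{t-1}$-measurable. Hence the differences $G_t^*-E(G_t^*\mid\mathcal F_{t-2q-1})$ form a martingale difference sequence along each residue class modulo $2q$, with predictable variation at most $CM^2n^{1/3}$.

By (4.4), each of these $2q$ sums exceeds $n^{1/4}$ in modulus with probability at most $\exp(-n^{1/7})$. Since $hn=n^{1/3}$, a union bound over residue classes, bins and $\mathcal G_n$ completes the proof. ∎

**Lemma 4.3.** *Let $Z_n=\sum_{t\in T_1}w_t\big(\hat\psi(\varepsilon_t)-\int\hat\psi f\big)$. With probability tending to one, uniformly in $\eta'\in\mathcal G_n$,*

$$S(\eta')=Z_n-n\Big(\int\hat\psi'f\Big)\hat\Gamma(\eta'-\eta)+O\big(n^{1/2-\kappa}+n^{1-\kappa}|\eta'-\eta|\big).$$

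*Proof.* Let $s_n=O(n^{-\kappa_0})$ be the $\mathcal F_{2n_0}$-measurable shift in (7.3). Put

$$H(u)=\int_{u+s_n}^\infty f,\qquad \delta_t=\ell_t(\eta')-\lambda_t-s_n.$$

Then $P(X_t\ge k\mid\mathcal F_{t-1})=H(u_{t,k}+\delta_t)$.

Call $t$ *regular* if $\chi_t=1$ and $|\xi_{t-q}|\le q$. This is a predictable condition, and on $\mathcal E_n$ it is equivalent to $\chi_t=1$. For regular $t$, (7.3) and Taylor's formula give

$$\delta_t=z_t^\top(\eta'-\eta)+O\big(n^{-\kappa}|\eta'-\eta|+q/n\big)=O(n^{-\kappa}). \tag{4.7}$$

By (2.2), $S(\eta')=S_1+S_2+S_3$, where

$$\begin{aligned}
S_1&=\sum_{t\in T_1}w_t\sum_k\Delta_{t,k}\big\{\mathbb 1(X_t\ge k)-H(u_{t,k}+\delta_t)\big\},\\
S_2&=\sum_{t\in T_1}w_t\sum_k\Delta_{t,k}\big\{H(u_{t,k}+\delta_t)-H(u_{t,k})\big\},\\
S_3&=\sum_{t\in T_1}w_t\sum_k\Delta_{t,k}\big\{H(u_{t,k})-\hat H(u_{t,k})\big\}.
\end{aligned}$$

*The term $S_1$.* Let $e_t=\hat\psi(L_t-\ell_t(\eta'))-\hat\psi(\varepsilon_t)$. Then

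$$S_1-Z_n=\sum_{t\in T_1}w_t\big(e_t-E(e_t\mid\mathcal F_{t-1})\big).$$

Let $t$ be regular, so that $\lambda_t=\theta\ln n+O(M)$. If $\varepsilon_t\ge-M-1$, then

$$|L_t-\ell_t(\eta')-\varepsilon_t|\le e^{-\lambda_t-\varepsilon_t}+|\delta_t|+|s_n|=O(n^{-\kappa}).$$

If $\varepsilon_t<-M-1$, then $e_t=0$, because $L_t$ is non-decreasing in $\varepsilon_t$ and both arguments of $\hat\psi$ lie below $-M$. Thus $e_t=O(n^{-\kappa})$ for all values of $\varepsilon_t$.

We apply (4.4) to the two martingales with weights $z_t$ and $1$, restricted to regular $t$. Since $|\bar z|\le CM$, this gives $S_1=Z_n+O(n^{1/2-\kappa})$.

*The term $S_2$.* We have $\sum_k|\Delta_{t,k}|\le2M^2$. By (4.1), for regular $t$,

$$\sum_k\Delta_{t,k}\{H(u_{t,k}+\delta_t)-H(u_{t,k})\}=-\delta_t\sum_k\Delta_{t,k}f(u_{t,k}+s_n)+O(M^2|\delta_t|^{3/2}).$$

The sum on the right is a Riemann–Stieltjes sum. By (4.1) and (4.3) it equals $\int\hat\psi'f+O(n^{-\kappa})$. Since $\sum_{t\in T_1}w_tz_t^\top=n\hat\Gamma$, (4.7) yields

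$$S_2=-n\Big(\int\hat\psi'f\Big)\hat\Gamma(\eta'-\eta)+O\big(n^{1-\kappa}|\eta'-\eta|+n^{o(1)}\big).$$

*The term $S_3$.* Let $u_B$ be the left endpoint of $B$. As $H$ is Lipschitz,

$$S_3=\sum_BR_B\{H(u_B)-\hat H(u_B)\}+O(M^3nh),\qquad R_B=\sum_{t\in T_1}w_t\sum_{k:\,u_{t,k}\in B}\Delta_{t,k}.$$

If $\chi_t=1$ and $u_{t,k}\in B$, then $\Delta_{t,k}=k^{-1}(\hat\psi'(u_B)+O(n^{-\kappa}))$ by (4.3). Lemma 4.2 and $\sum_{t\in T_1}w_t=0$ therefore imply

$$\max_B|R_B|\le hn^{1-\kappa}. \tag{4.8}$$

By (4.2) and Lemma 4.2, $\sum_{t\in T_2}\chi_t\nu_t(B)\ge hn_0/2$ for all $B$ and $\eta'$, with probability tending to one. On this event all quotas are filled. Put

$$e_t(B)=\mathbb 1(X_t\ge k_t(B))-P(X_t\ge k_t(B)\mid\mathcal F_{t-1}).$$

Then (4.7) gives

$$\hat H(u_B)-H(u_B)=\frac2{hn_0}\sum_{t\in T_2}\pi_t(B)e_t(B)+O(h+M|\eta'-\eta|).$$

There are $O(M/h)$ bins, so the remainder contributes $O(n^{1/3}+n^{1-\kappa}|\eta'-\eta|)$ to $S_3$. It remains to bound

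$$\sum_{t\in T_2}\ \frac2{hn_0}\sum_BR_B\,\pi_t(B)\,e_t(B).$$

The vectors $R_B$ and the event (4.8) are determined before $T_2$ begins, and the $\pi_t(B)$ are predictable. After multiplication by the indicator of (4.8), this sum is therefore a martingale. Since $\sum_B\pi_t(B)\le\chi_t\sum_B\nu_t(B)\le CM$, its increments are $O(qMn^{-\kappa})$. By (4.4) it is $O(n^{1/2-\kappa})$, uniformly over $\mathcal G_n$. ∎

*Proof of Theorem 2.1.* Define

$$w_t^\circ=\Big(U_t(\phi)-U_t(a),\ \ U_t(\phi),\ \ \frac{1-\phi}{1-a}\big(1+\ln(t/n)\big)\Big)^{\!\top}.$$

We have $\int_0^1(1+\ln x)\,dx=0$ and $\int_0^1(1+\ln x)^2dx=1$. Chebyshev's inequality and the exponential moments of $\varepsilon_t$ then show that

$$\frac1n\sum_{t=1}^nw_t^\circ=o_P(1),\qquad \frac1n\sum_{t=1}^nw_t^\circ w_t^{\circ\top}=\Gamma+o_P(1),\qquad \max_{t\le n}|w_t^\circ|=O_P(\ln n). \tag{4.9}$$

The variables $\psi_f^2(\varepsilon_t)$ are uniformly integrable in $n$ by (7.4). Hence the martingale central limit theorem gives

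$$n^{-1/2}\sum_{t=1}^nw_t^\circ\psi_f(\varepsilon_t)\xrightarrow d\mathcal N(0,I\Gamma). \tag{4.10}$$

Next we compare $w_t$ with $w_t^\circ$. The process $\zeta_t=\varepsilon_t+bU_t(\phi)$ satisfies $\zeta_t-\phi\zeta_{t-1}=\varepsilon_t-a\varepsilon_{t-1}$. It follows that

$$\sum_{j\ge1}a^{j-1}\zeta_{t-j}=U_t(\phi),\qquad b\sum_{j\ge2}(j-1)a^{j-2}\zeta_{t-j}=U_t(\phi)-U_t(a).$$

On $\mathcal A_n$, Lemma 7.1(ii) shows that $L_{t-j}-\tau_t-\zeta_{t-j}$ is $O(n^{-\kappa})$ in $L^2$, uniformly in $t\in T_1$ and $j\le q$. Also $\chi_t|z_t-\nabla\ell_t(\eta)|=O(n^{-\kappa})$.

Put $z^\circ=(0,0,-(1-\phi)/(1-a))^\top$ and $w_t^*=\mathbb 1(t\in T_1)\chi_t(z_t-z^\circ)$. By (4.2), the times with $t\notin T_1$ or $\chi_t=0$ form a fraction $o_P(1)$ of the sample. Moreover, $n^{-1}\sum_t|w_t^\circ|^4=O_P(1)$. Consequently,

$$\frac1n\sum_{t=1}^n|w_t^*-w_t^\circ|^2=o_P(1).$$

Together with (4.9), this gives $\bar z=z^\circ+o_P(1)$ and $\hat\Gamma=\Gamma+o_P(1)$. By Lemma 7.2, the martingale

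$$\sum_{t=1}^n\Big\{w_t^*\Big(\hat\psi(\varepsilon_t)-\int\hat\psi f\Big)-w_t^\circ\psi_f(\varepsilon_t)\Big\}$$

has predictable variation $o_P(n)$ and is therefore $o_P(\sqrt n)$. Replacing $z^\circ$ by $\bar z$ adds a term $o_P(1)O_P(\sqrt n)$. Hence (4.10) implies $n^{-1/2}Z_n\xrightarrow d\mathcal N(0,I\Gamma)$.

Finally, Lemma 7.2 shows that both $\hat I$ and $\int\hat\psi'f=\int\hat\psi\psi_ff$ equal $I+o_P(1)$. By Lemma 4.3 there are random variables $\epsilon_n=o_P(1)$, not depending on $i$, such that with probability tending to one

$$\big|\eta^{(i+1)}-\eta-(n\hat I\hat\Gamma)^{-1}Z_n\big|\le\epsilon_n\big(|\eta^{(i)}-\eta|+n^{-1/2}\big)$$

whenever $|\eta^{(i)}-\eta|\le n^{-\kappa_0}$. Since $\kappa_0<1/2$, induction shows that all iterates stay in this ball and that $|\eta^{(q-1)}-\eta|=O_P(n^{-1/2})$. The last step gives

$$\sqrt n(\hat\eta_n-\eta)=(I\Gamma)^{-1}n^{-1/2}Z_n+o_P(1),$$

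which proves the theorem. ∎

## 5. Proof of Proposition 2.1

Primes refer to the parameter $(\eta_{n,g},\mu_{n,g},f)$, and probabilities are computed under $(\eta,\mu,f)$. We choose $\mu_{n,g}$ such that

$$m_t'-m_t=g_3\big(1+\ln(t/n)\big)/\sqrt n\qquad\text{for all }t\ge1.$$

Then $\mu_{n,g}-\mu=O(\ln(n)/\sqrt n)$.

The counts are functions of $V_t=\ln(\sigma_tY_t)$. Let $\lambda_t'$ and $\xi_t'$ be computed from the same counts as $\lambda_t$ and $\xi_t$, and put $\delta_t=\lambda_t'-\lambda_t$. The log-likelihood ratio of $(V_0,\dots,V_n)$ is

$$\sum_{t=0}^n\ln\frac{f(\varepsilon_t-\delta_t)}{f(\varepsilon_t)}.$$

By (7.1), for $t\ge2$,

$$\begin{aligned}\sqrt n(\xi_t'-\xi_t)={}&a'\sqrt n(\xi_{t-1}'-\xi_{t-1})+g_1\xi_{t-1}+g_2(L_{t-1}-m_{t-1})\\&-b'g_3\big(1+\ln(t/n)\big)+O(1/t).\end{aligned}$$

The initial value $\sqrt n(\xi_1'-\xi_1)$ is $O(\ln n)$ in $L^2$. We iterate this recursion, using Lemma 7.1(ii) and the identities

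$$b\sum_{j\ge1}a^{j-1}U_{t-j}(\phi)=U_t(\phi)-U_t(a),\qquad \sum_{j\ge1}a^{j-1}\zeta_{t-j}=U_t(\phi),\qquad 1-\frac b{1-a}=\frac{1-\phi}{1-a}.$$

This gives

$$\|\sqrt n\,\delta_t-g^\top w_t^\circ\|_2\le C(t^{-\kappa}+n^{-1/2})\ln n,\qquad 1\le t\le n.$$

Moreover, $\delta_0=\mu_{n,g}-\mu\to0$. In view of (4.9), it follows that $\max_t|\delta_t|=o_P(1)$ and $\sum_t\delta_t^2=g^\top\Gamma g+o_P(1)$.

For predictable shifts with these two properties and a density with finite Fisher information, we have the standard expansion

$$\sum_{t}\ln\frac{f(\varepsilon_t-\delta_t)}{f(\varepsilon_t)}=\sum_t\delta_t\psi_f(\varepsilon_t)-\frac I2\sum_t\delta_t^2+o_P(1);$$

see Swensen (1985, Lemma 1) and Drost, Klaassen and Werker (1997, Theorem 2.1). The right-hand side equals

$$g^\top n^{-1/2}\sum_{t=1}^nw_t^\circ\psi_f(\varepsilon_t)-\frac12\,g^\top I\Gamma g+o_P(1).$$

By (4.10), the experiments indexed by $g$ are locally asymptotically normal with information matrix $I\Gamma$. The asserted inequality is the Hájek–Le Cam minimax theorem for such experiments; see van der Vaart and Wellner (1996, Theorem 3.11.5). Equality for $\hat\eta_n$ follows from Theorem 2.1, since $(\eta_{n,g},\mu_{n,g},f)\to(\eta,\mu,f)$. ∎

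## 6. Proof of Theorem 3.1

In this section $\kappa$ is the constant from the theorem, and $\gamma=\kappa/(r+1)$.

*Choice of constants.* In case (i) let $C_0=(1-a)/(1-a-\bar b)$. In case (ii) we require $a\le(1-\bar b)/2$ and let $C_0=2/(1-\bar b)$. Define

$$\mathcal H(A)=\inf_{p>1}\Big\{pA+\ln\sum_{k\ge1}k^{-p}\Big\}.$$

Then $\mathcal H(A)\le2A+1/2$, and $\mathcal H(A)\to0$ as $A\to0$. We need $A,\beta>0$ such that, with $u=3/(\beta A)$,

$$\beta\ln(1/a)\ge2\gamma,\qquad \beta\mathcal H(A)\le\gamma/8,\qquad \beta\ln E(1+Y)^{uC_0}\le1. \tag{6.1}$$

The first condition is void for $a=0$. In case (i) we satisfy the three conditions in turn by choosing $\beta$, then $A$, then $s$. In case (ii) we impose $\beta A=\gamma/32$, which fixes $u$. The last two conditions then hold for small $\beta$, and the first holds for small $a$.

Let $N$ be the power of two with $n\le N<2n$, and put

$$m=\lceil\beta\ln N\rceil,\qquad K=\lceil N^{\gamma/8}\rceil,\qquad \epsilon=N^{-\gamma}.$$

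*The visited states form a thin set.* Let $R_t=\ln(1+Y_t)$. Since $\sigma_t\ge1$, we have $L_t\le\ln\sigma_t+R_t$, and hence

$$L_t\le R_t+b\sum_{j=1}^t\phi^{j-1}R_{t-j}.$$

Set $L_t=0$ for $t<0$. A sum of $l$ consecutive $L_t$ is then at most $\sum_i\omega_iR_i$, where $0\le\omega_i\le C_0$ and $\sum_i\omega_i\le lC_0$. Independence and Jensen's inequality give

$$E\exp\Big(p\sum_{j=1}^lL_{t-j}\Big)\le\big(E(1+Y)^{pC_0}\big)^l,\qquad p>0.$$

Taking $l=m$ and $p=u$, we obtain from (6.1) that $P(\sum_{j=1}^mL_{t-j}>Am)\le N^{-2}$. Taking $l=1$ and $p$ large, we obtain $P(X_t\ge K)=O(N^{-2})$. Therefore the event

$$\mathcal B_n=\Big\{X_t<K\ \text{ and }\ \sum_{j=1}^mL_{t-j}\le Am\ \text{ for all }t\le n\Big\}$$

has probability tending to one. Define

$$\mathcal K=\Big\{\sum_{j=1}^ma^{j-1}\ln(x_j+1):\ x\in\mathbb N_0^m,\ \sum_{j=1}^m\ln(x_j+1)\le Am\Big\}.$$

This set does not depend on $b$. For every $p>1$, the number of admissible $x$ is at most $e^{pAm}(\sum_kk^{-p})^m$. Thus $|\mathcal K|\le e^{m\mathcal H(A)}\le CN^{\gamma/8}$.

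We have $\ln\sigma_t=b\,\Xi_t$ with $\Xi_t=\sum_{j=1}^ta^{j-1}L_{t-j}$. On $\mathcal B_n$,

$$\operatorname{dist}(\Xi_t,\mathcal K)\le\frac{a^m\ln K}{1-a}\le\epsilon\qquad\text{for all }t\le n. \tag{6.2}$$

*Separation for almost every $b$.* Let $k\ne k'$ belong to $\{1,\dots,K\}$ and let $y,y'\in\mathcal K$. Then $|\ln(k/k')|\ge1/K\ge8\epsilon$. Hence the set of $b\in(0,1)$ with

$$|\ln(k/k')-b(y-y')|\le4\epsilon$$

is empty unless $|y-y'|\ge1/(2K)$, and so it has measure at most $16K\epsilon$. The union of all these sets has measure at most

$$16K^3|\mathcal K|^2\epsilon\le CN^{-3\gamma/8}.$$

This is summable over the powers of two. By the Borel–Cantelli lemma, almost every $b$ avoids the union for all large $n$. For such $b$ and $n$, the sets

$$F_k=\{\ln k-by:\ \operatorname{dist}(y,\mathcal K)\le\epsilon\},\qquad k=1,\dots,K,$$

have mutual distances greater than $2\epsilon$.

*Construction of $\Phi_n$.* By mollifying indicator functions we obtain smooth $\varphi_k$ that equal $1$ on $F_k$, vanish at distance at least $\epsilon$ from $F_k$, and satisfy $\|\varphi_k^{(i)}\|_\infty\le C\epsilon^{-i}$ for $i\le r$. Their supports are disjoint. Put

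$$\Phi_n(x)=x-\frac{n^{-\kappa}}b\sum_{k=1}^K\varphi_k(x)(\ln k-x).$$

On the support of $\varphi_k$ we have $|\ln k-x|\le C\ln N$. Consequently,

$$\max_{i\le r}\|(\Phi_n-\mathrm{id})^{(i)}\|_\infty\le Cn^{-\kappa}\epsilon^{-r}\ln N=O(n^{-\gamma}\ln n).$$

In particular, $\Phi_n$ is an increasing bijection for large $n$. By construction,

$$\Phi_n(\ln k-by)=\ln k-b_ny\qquad\text{if }k\le K\text{ and }\operatorname{dist}(y,\mathcal K)\le\epsilon.$$

Suppose that $\mathcal B_n$ occurs and that the two count processes agree before time $t\le n$. They then have the same $\Xi_t$. By (6.2), for $k=1,\dots,K$,

$$X_t'\ge k\iff\Phi_n(\ln Y_t)\ge\Phi_n(\ln k-b\,\Xi_t)\iff X_t\ge k.$$

Since $X_t<K$, this gives $X_t'=X_t$. By induction the two samples coincide on $\mathcal B_n$. On that event an estimator takes the same value for both samples, so it misses $b$ or $b_n$ by at least $n^{-\kappa}/2$.

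It remains to verify (2.1). Let $\Psi_n=\Phi_n^{-1}$. The square root of the density of $\ln Y'$ is obtained from that of $\ln Y$ by the operator $g\mapsto(g\circ\Psi_n)\sqrt{\Psi_n'}$. Since $r\ge2$, these operators are uniformly bounded on $H^1$. They converge to the identity on $C_c^\infty$, and hence strongly on $H^1$. Finally, $\|\Phi_n-\mathrm{id}\|_\infty\to0$ gives $\mu_n\to\mu$ and the uniform exponential moment, and translations act continuously on $H^1$. ∎

For Remark 3, let $a=0$ and let $Y$ be exponential. With probability tending to one, $\max_{t\le n}Y_t\le C\ln N$. Then all counts are below $K=\lceil(1+C\ln N)^{C_0}\rceil$. Take $\mathcal K=\{\ln1,\dots,\ln K\}$ and $\epsilon=K^{-7}$. The exceptional measure $16K^{-2}$ is summable over the powers of two, and the construction above applies with $b_n-b=\epsilon^{r+1}$.

## 7. Some auxiliary results

We use the assumptions and the notation of Section 4. Let $V_t=\lambda_t+\varepsilon_t$, and let $r_t=L_t-V_t$ be the rounding error. Then

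$$0\le r_t\le\ln(1+e^{-V_t}),\qquad |L_t-V_t^+|\le\ln2.$$

With $d_t=\phi\theta\ln(1-1/t)$, equation (1.1b) becomes, for $t\ge2$,

$$\xi_t=a\xi_{t-1}+b(L_{t-1}-m_{t-1})+d_t=\phi\xi_{t-1}+b\varepsilon_{t-1}+br_{t-1}+d_t. \tag{7.1}$$

**Lemma 7.1.**

*(i) $|L_t-m_t|\le|\xi_t|+|\varepsilon_t|+C$, and $\sup_{t\ge1}E\exp\big(\kappa(|\xi_t|+|\varepsilon_t|)\big)\le C$.*

*(ii) $\|r_t\|_2+\|\xi_t-bU_t(\phi)\|_2+\|L_t-m_t-\zeta_t\|_2\le Ct^{-\kappa}$, where $\zeta_t=\varepsilon_t+bU_t(\phi)$.*

*(iii) There is a probability measure $\Pi$, not depending on $t$, such that for $n_0\le t\le n$ and all intervals $A$,*

$$|P(\xi_t\in A\mid\mathcal F_{t-q-1})-\Pi(A)|\le n^{-\kappa}\qquad\text{on }\{|\xi_{t-q}|\le q\}.$$

*Proof.* (i) The sequence $(m_t)$ is bounded below, and $(m_t+\xi_t)^+-m_t^+=\omega_t\xi_t$ for some $\omega_t\in[0,1]$. Hence

$$|L_t-m_t-\omega_t\xi_t|\le|\varepsilon_t|+C,$$

which gives the first claim. Choose $\rho<1$ with $\rho>\max(|a|,|\phi|)$. Then $|a+b\omega_t|\le\rho$, and (7.1) yields

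$$|\xi_t|\le\rho^{t-s}|\xi_s|+C\sum_{j=1}^{t-s}\rho^{j-1}(1+|\varepsilon_{t-j}|),\qquad 1\le s\le t. \tag{7.2}$$

The sum is independent of $\mathcal F_{s-1}$, and by Jensen's inequality it has a bounded exponential moment. Since $|\xi_1|\le C(1+|\varepsilon_0|)$, the second claim follows.

(ii) For small $\delta'>0$,

$$r_t^2\le Ce^{-\delta'V_t}\le Ct^{-\delta'\theta}\exp\big(\delta'(|\xi_t|+|\varepsilon_t|)\big).$$

Thus $\|r_t\|_2\le Ct^{-\kappa}$ by (i). Iterating the second form of (7.1) bounds $\xi_t-bU_t(\phi)$. The last bound follows from $L_t-m_t=\xi_t+\varepsilon_t+r_t$.

(iii) Let $\Pi$ be the law of $\xi_t^*=b\sum_{j=1}^q\phi^{j-1}\varepsilon_{t-j}$. This variable is independent of $\mathcal F_{t-q-1}$ and has a density bounded by $\|f\|_\infty/|b|$. By (7.1),

$$\xi_t-\xi_t^*=\phi^q\xi_{t-q}+b\sum_{j=1}^q\phi^{j-1}r_{t-j}+O(1/t).$$

We work on $\{|\xi_{t-q}|\le q\}$. For $j\le q/2$, (7.2) and the bound on $r_t^2$ give $E(r_{t-j}\mid\mathcal F_{t-q-1})\le n^{-\kappa}$. For $j>q/2$, the inequality $r_s\le C+|\xi_s|+|\varepsilon_s|$ bounds this conditional expectation by $Cq$, and the coefficients are $O(\rho^{q/2})$.

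Hence $E(|\xi_t-\xi_t^*|\mid\mathcal F_{t-q-1})\le n^{-\kappa}$. Markov's inequality and the bounded density of $\xi_t^*$ prove (iii) with a smaller $\kappa$. ∎

Iterating the first form of (7.1) and using $m_{t-j}-m_t=O(j/t)$, we obtain for $n_0\le t\le n$

$$\ell_t(\eta)=\lambda_t+s_n-a^q\xi_{t-q}+O(1/t),\qquad s_n=\Big(1-b\sum_{j=1}^qa^{j-1}\Big)(\tilde m-m_n). \tag{7.3}$$

**Lemma 7.2.** *We have*

$$|\tilde\eta-\eta|+|\tilde m-m_n|=O_P(n^{-\kappa}),\qquad \int(\hat\psi-\psi_f)^2f=o_P(1),\qquad \hat I=I+o_P(1).$$

*Proof.* By Lemma 7.1(ii), for $t\in T_0$,

$$L_t=m_n+\theta\ln(t/n)+\zeta_t+O_{L^2}(n^{-\kappa}).$$

On $T_0$ the regressor $\ln(t/n)$ is $O(\ln q)$, and its empirical variance is bounded away from zero. The linear process $(\zeta_t)$ has geometrically decaying coefficients and bounded fourth moments. Therefore $\tilde m$, $\tilde\theta$ and the empirical autocovariances of $(\tilde\zeta_t)$ have errors $O_P(n^{-\kappa})$.

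The autocovariance of $(\zeta_t)$ at lag 1 is $vb(1-a\phi)/(1-\phi^2)\ne0$, and that at lag 2 is $\phi$ times as large. The lag-one autocorrelation of $\zeta_t-\phi\zeta_{t-1}=\varepsilon_t-a\varepsilon_{t-1}$ is $-a/(1+a^2)$, which has a non-zero derivative on $(-1,1)$. This proves the first claim.

On $\mathcal A_n\cap\mathcal E_n$ we have $|\ell_t(\tilde\eta)-\ell_t(\eta)|\le Cqn^{-\kappa_0}$ for $t\in T_0$. Hence (7.3) and Lemma 7.1(ii) give

$$\frac1{n_0}\sum_{t\in T_0}|\tilde\varepsilon_t-\varepsilon_t|=O_P(n^{-\kappa}).$$

Let $F$ be the distribution function of $\varepsilon_t$. The expected $L^1$-Wasserstein distance between $F$ and the empirical law of $(\varepsilon_t)_{t\in T_0}$ is at most $n_0^{-1/2}\int\sqrt{F(1-F)}$. For $\psi\in\mathcal V_n$, the functions $\psi^2$ and $\psi'$ have Lipschitz constants $O(M^2)$. Their averages over the residuals therefore differ from $\int\psi^2f$ and $\int\psi'f$ by $o_P(1)$, uniformly over $\mathcal V_n$.

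Integration by parts gives

$$\int(\psi^2-2\psi')f+I=\int(\psi-\psi_f)^2f=\big\|\psi\sqrt f+2(\sqrt f)'\big\|_2^2.$$

The space $C_c^\infty$ is dense in the $L^2$-space of the limiting density. Restoring the index $n$, we deduce from (2.1) that

$$\inf_{\psi\in C_c^\infty}\ \limsup_{n\to\infty}\int(\psi-\psi_{f_n})^2f_n=0. \tag{7.4}$$

Every $\psi\in C_c^\infty$ eventually belongs to $\mathcal V_n$. The minimizing property of $\hat\psi$ now gives the second claim. The third follows from $\hat I=\int\hat\psi^2f+o_P(1)$. ∎
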